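# A Short Proof of the Asymptotic Ratio 3/4 for MAX-2-SAT with Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hofmeister's theorem that unweighted MAX-2-SAT with a cardinality constraint can be approximated in polynomial time with asymptotic worst-case ratio 3/4. The algorithm solves the standard linear program and then repeats a single greedy step until the solution is integral. It is deterministic and satisfies at least $(3/4)\cdot OPT-\sqrt{OPT+1/4}$ clauses. The proof shows that no step loses more than 1/2, and that only the last $O(\sqrt{OPT})$ steps can lose anything.

## 1 Introduction and Preliminaries

MAX-2-SAT asks for a truth assignment that satisfies the largest possible number of given clauses, each with at most two literals. Goemans and Williamson [GW] obtained the ratio 3/4 for it by rounding the variables of a linear program ("LP") independently. Suppose now that the number of true variables is prescribed. This constraint is easily written into the LP, but independent rounding does not respect it.

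For clauses of arbitrary length and an upper bound on the number of true variables, Sviridenko [S] achieved the ratio $1-1/e$. Bläser and Manthey [BM] reached about 0.6603 for clauses of length at most two, and Hofmeister [H] proved the asymptotic ratio 3/4. Larger ratios are known through much heavier methods. Raghavendra and Tan [RT] obtain about 0.929 by rounding a hierarchy of semidefinite programs, and Austrin and Stanković [AuS] give a numerically matching hardness bound under the Unique Games Conjecture. Our aim is a simpler proof of the theorem of [H], whose setting we now fix.

**Definition 1.** *A* literal *is one of the Boolean variables $x_1,\dots,x_n$ or its negation. A* clause *is a disjunction of one literal or of two literals on different variables. Clauses of the form $x_i\vee\bar x_j$ are called* mixed.

**Input:** A set of clauses and an integer $T$ with $0\le T\le n$.

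**Problem MAX-2-SATCC:** Among the assignments in $\{0,1\}^n$ with exactly $T$ ones, find one that satisfies the most clauses.

We write $OPT$ for this maximum. As in [H], the clauses are unweighted and are not repeated. Thus a pair of variables carries at most two mixed clauses, $x_i\vee\bar x_j$ and $x_j\vee\bar x_i$.

The theorem of [H] provides a randomized polynomial-time algorithm whose output has exactly $T$ ones and satisfies at least $(3/4)\cdot OPT-o(OPT)$ clauses in expectation. The error term in its proof is $O(OPT^{3/4})$. We show that a deterministic polynomial-time algorithm finds an assignment with exactly $T$ ones that satisfies at least

$$\frac34\cdot OPT-\sqrt{OPT+1/4}$$

clauses.

The algorithm of [H] rounds in three phases. It applies the "pipage" steps of Ageev and Sviridenko [AS] as long as they lose nothing, rounds the remaining variables at random, and finally repairs the number of ones. We take from [H] the starting point, the use of pipage steps, and an important observation: when every step would lose, all pairs of fractional variables carry mixed clauses, which forces $OPT$ to be large.

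What we add is that one can simply go on with the pipage steps at that point, because each costs at most 1/2. This removes the second and third phases and their entire analysis, namely the bound on the linear coefficients, the auxiliary monotone function, and the variance estimate. The weighted average that we use to bound the cost of a step is the one underlying Srinivasan's dependent rounding [Sr]. The difficulty that mixed clauses cause for such rounding is also discussed by Byrka et al. [BPRST].

The only result we use without proof is that linear programs can be solved in polynomial time.

## 2 Linear Programming and the Starting Point

The material in this section is standard [GW, H]. For $y\in[0,1]^n$, give the literal $x_i$ the value $y_i$ and the literal $\bar x_i$ the value $1-y_i$. Let $u_C$ and $v_C$ be the values of the literals of a clause $C$, with $v_C=0$ if $C$ has only one literal. These are affine functions of $y$, so the following is a linear program:

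$$\begin{aligned}
&\textbf{maximize} && \textstyle\sum_C z_C\\
&\textbf{subject to} && z_C\le u_C+v_C \quad\text{for all clauses } C,\\
&&& y_1+\dots+y_n=T,\\
&&& 0\le y_i,\,z_C\le 1\quad\text{for all } i \text{ and } C.
\end{aligned}$$

An optimal assignment yields a feasible solution of value $OPT$, so the optimum of the program satisfies $OPT_{LP}\ge OPT$. We measure the quality of a vector $y$ by

$$F(y):=\sum_C\bigl(1-(1-u_C)(1-v_C)\bigr).$$

If $y$ is an assignment, then $F(y)$ is the number of clauses it satisfies. For any feasible solution of the program, the inequality of arithmetic and geometric means gives

$$1-(1-u_C)(1-v_C)\ \ge\ 1-\Bigl(1-\frac{u_C+v_C}{2}\Bigr)^2\ \ge\ 1-\Bigl(1-\frac{z_C}{2}\Bigr)^2\ =\ z_C-\frac{z_C^2}{4}\ \ge\ \frac34\,z_C .$$

Summing over the clauses at an optimal solution $(y^*,z^*)$, we get

$$F(y^*)\ \ge\ \frac34\cdot OPT_{LP}\ \ge\ \frac34\cdot OPT. \tag{1}$$

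## 3 Greedy Rounding

Call position $i$ *fractional* if $0<y_i<1$. For two different fractional positions, the *move* $(i,j)$ raises $y_i$ and lowers $y_j$ by the same amount $\min\{1-y_i,\,y_j\}$.

**Algorithm "Greedy Rounding".** Solve the linear program and set $y:=y^*$. As long as $y$ has a fractional position, perform a move that gives the largest value of $F$, *even if $F$ decreases*. Output $y$.

A move keeps $y$ in $[0,1]^n$, preserves the sum $T$, and reduces the number of fractional positions. Since $T$ is an integer, there is never exactly one fractional position, so a move is available whenever one is needed. Hence the algorithm stops after fewer than $n$ moves with an assignment that has exactly $T$ ones.

Each move is chosen from fewer than $n^2$ candidates, and all coordinates remain integer multiples of $1/D$, where $D$ is the least common denominator of $y^*$. The running time is therefore polynomial.

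### Analyzing the Algorithm

Let $m_{ij}\in\{0,1,2\}$ be the number of mixed clauses on the variables $x_i$ and $x_j$.

**Lemma 1.** *If $i\ne j$ are fractional positions of $y$, then one of the moves $(i,j)$ and $(j,i)$ leads to an $F$-value of at least $F(y)-m_{ij}/4$.*

*Proof.* The polynomial $F$ is multilinear of degree at most two. Let $d$ be its coefficient of $y_iy_j$. A clause on $x_i$ and $x_j$ contributes $+1$ to $d$ if it is mixed and $-1$ otherwise, so $d\le m_{ij}$. Adding $t$ to $y_i$ and subtracting $t$ from $y_j$ changes the value of $F$ to

$$H(t)=F(y)+bt-dt^2$$

for some $b$ that does not depend on $t$. The two moves correspond to $t=p$ and $t=-q$, where $0<p\le 1-y_i$ and $0<q\le y_i$. In particular, $pq\le 1/4$. The larger of the two resulting values is at least their weighted average

$$\frac{q\,H(p)+p\,H(-q)}{p+q}\ =\ F(y)-d\,pq\ \ge\ F(y)-\frac{m_{ij}}{4}. \qquad\square$$

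**Theorem 1.** *On every instance of MAX-2-SATCC, the deterministic polynomial-time algorithm "Greedy Rounding" outputs an assignment with exactly $T$ ones that satisfies at least $(3/4)\cdot OPT-\sqrt{OPT+1/4}$ clauses. In particular, it has asymptotic worst-case ratio 3/4.*

*Proof.* If $F$ never decreases, the claim follows from (1). Otherwise, consider the first move that decreases $F$, and let $a$ be the number of fractional positions just before it. At most $a-1$ moves remain, including this one. By Lemma 1, each of them loses at most 1/2, so the total loss is at most $(a-1)/2$.

Since even the best move decreased $F$, Lemma 1 also shows that each of the $\binom a2$ pairs of these $a$ variables carries a mixed clause. A mixed clause is true whenever its two variables have the same value. An optimal assignment sets some number $r$ of the $a$ variables to one, and so it gives different values to only $r(a-r)\le a^2/4$ of the pairs. Hence

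$$OPT\ \ge\ \binom a2-\frac{a^2}{4}\ =\ \Bigl(\frac{a-1}{2}\Bigr)^2-\frac14 .$$

The total loss is thus at most $\sqrt{OPT+1/4}$, and (1) completes the proof. $\square$

## Conclusion and Outlook

We close with two remarks, neither of which is needed for Theorem 1.

First, the error term has the right order for this linear program. The proof shows that the output satisfies at least $(3/4)\cdot OPT_{LP}-\sqrt{OPT+1/4}$ clauses. Now let $n$ be even, let $T=n/2$, and take all $n(n-1)$ mixed clauses. The vector $y=(1/2,\dots,1/2)$ gives $OPT_{LP}=n(n-1)$, whereas every assignment with $T$ ones falsifies exactly $n^2/4$ clauses. Therefore

$$OPT\ =\ \frac34\cdot OPT_{LP}-\frac n4\ \le\ \frac34\cdot OPT_{LP}-\frac14\sqrt{OPT+1/4}.$$

Measured against $(3/4)\cdot OPT_{LP}$, no rounding method can reduce our error term by more than a factor of four.

Second, the argument extends to weights, a case left aside in [H]. Give the distinct clauses rational weights in $(0,w]$, use these weights in the LP objective and in $F$, and let $OPT>0$ be the optimal weight. Inequality (1) and Lemma 1 remain valid, with $m_{ij}\le 2w$ now denoting the weight of the mixed clauses on $x_i$ and $x_j$. So every move loses at most $w/2$.

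Consider a move made when $a\ge3$ positions are fractional, and let $\mu$ be the least $m_{ij}$ over pairs of these positions. The count in Theorem 1 gives $OPT\ge\mu\, a(a-2)/4$, so the move loses at most $\mu/4\le OPT/((a-1)(a-2))$. Each value of $a$ occurs at most once. For every integer $k\ge1$, the total loss is therefore at most

$$\sum_{a=2}^{k+1}\frac w2+\sum_{a\ge k+2}\frac{OPT}{(a-1)(a-2)}\ =\ \frac{kw}{2}+\frac{OPT}{k}.$$

For $k=\lceil\sqrt{2\,OPT/w}\,\rceil$, this is at most $\sqrt{2w\cdot OPT}+w/2$. The guaranteed ratio thus tends to 3/4 as $OPT/w\to\infty$.

It would be interesting to find an equally short argument for the ratio 3/4 without any additive term. By the example above, it would need a better upper bound on $OPT$ than $OPT_{LP}$.
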